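# An $n^{2/3}$ Barrier for LSPCD: Recovering Planted Polarized Communities in Nearly Linearly Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Polarized community discovery asks for $k$ mutually antagonistic groups in a signed network, with all other vertices left neutral. Aronsson and Chehreghani introduced LSPCD, a randomized local search with a size penalty $\beta$. They proved that it approaches stationarity at rate $O(1/t)$ and observed that it recovers planted communities better than spectral baselines. We ask how far tuning $\beta$ can take this recovery. We use their benchmark model with a constant number of communities of size $\ell\ge\sqrt n$ and a constant noise level in $(0,1/2]$.

If $\ell\le n^{2/3-\varepsilon}$, then with high probability, simultaneously for all $\beta>0$, each of the first $n^{1+\varepsilon}$ iterates from a random start has vanishing F1 overlap with the set of planted vertices. For constant $\beta$, the failure is permanent and extends to $\ell=n^{1-\varepsilon}$. By contrast, a spectral method finds the planted vertices once $\ell\gg\sqrt n$. For two communities, the exponent $2/3$ is tight if the density of the random start may also be tuned: above it, a suitable $\beta$ and a sparse start give exact recovery in $O(n\log n)$ iterations.

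## 1 Introduction

A signed network records friendly and hostile relations as positive and negative edges. In *polarized community discovery* (PCD), one looks for $k$ groups that are friendly inside and hostile to each other, and any number of vertices may be declared neutral [4, 12]. Aronsson and Chehreghani [2] proposed an objective for PCD that charges $\beta$ times the sum of squared cluster sizes. Their algorithm, LSPCD, starts from a random clustering and repeatedly gives a random vertex its best label.

The case for LSPCD in [2] has two parts. Its Frank–Wolfe gap provably decays as $O(1/t)$. In experiments on the *modified signed stochastic block model* (m-SSBM), with $\beta=0.4$, it also recovers planted communities at noise levels where spectral baselines do not. The convergence theorem does not say which stationary point is reached. We therefore ask how small the planted communities can be if $\beta$ is chosen as well as possible.

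The closest results concern planted cliques and sparse PCA. Jerrum [10] and Chen, Mossel and Zadik [5] proved lower bounds for the Metropolis process on cliques. Gheissari, Jagannath and Xu [9] studied a one-cluster analogue of the PCD objective with a constant penalty. They showed that steepest descent finds a planted clique of size $C\sqrt n$ from the full vertex set, but misses one of size $n^{1-\varepsilon}$ from the empty set. Their lower bound couples the dynamics with an unplanted graph and uses the fact that no planted vertex is ever selected. This fact is no longer available when $\beta$ may be polynomially small.

The exponent $2/3$ is known from landscape analyses of chains on sets of a fixed size [8, 3, 6]. In particular, at constant entrywise signal, the low-temperature threshold of Chen, Sheehan and Zadik [6] is sparsity $n^{2/3}$. These lower bounds come from bottlenecks. A bottleneck gives slow convergence from a suitably chosen start, but does not by itself control a random one. On the positive side, Lovig, Sheehan, Tsirkas and Zadik [11] designed regularized local searches for sparse tensor PCA. For signed signals of sparsity above $\sqrt n$, their guarantees need odd tensor order or a warm start. To our knowledge, no recovery threshold was known for LSPCD.

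Our contributions, all for the m-SSBM with constant $k$, constant noise in $(0,1/2]$ and $\sqrt n\le\ell\le n^{1-\varepsilon}$, are the following.

(i) **A barrier for every penalty.** If $\ell\le n^{2/3-\varepsilon}$, no $\beta>0$ lets LSPCD find the planted vertices within $n^{1+\varepsilon}$ iterations. This holds for a random start of any density, even if $\beta$ is chosen with knowledge of the ground truth and the algorithm is restarted polynomially often.

(ii) **Permanent failure at constant penalty.** For constant $\beta>0$, LSPCD never finds the planted vertices, even when $\ell=n^{1-\varepsilon}$.

(iii) **A matching guarantee.** For $k=2$ and a sparse random start, LSPCD recovers the communities exactly whenever $n^{\varepsilon}/\sqrt\ell\le\beta\le n^{-\varepsilon}\ell/n$. For runs of $n^{1+o(1)}$ iterations, neither endpoint can be improved in the exponent. The window opens at $\ell=n^{2/3+O(\varepsilon)}$.

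## 2 Problem Formulation

**Notation.** A signed network on $V=[n]$ is a symmetric matrix $A\in\{-1,0,1\}^{n\times n}$ with zero diagonal. A clustering is a map $x:V\to\{0,\dots,k\}$, where label $0$ means neutral. Its clusters are $S_m=x^{-1}(m)$ for $m\in[k]$, and $S=S(x)$ is their union.

The parameters $k\ge2$, $\alpha>0$, $\eta\in(0,1/2]$ and $\varepsilon>0$ are fixed, and $n$ is large. Positive constants $c,C$ depend only on these parameters and may change between occurrences. We put $L=\log^2 n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$, and *with high probability* (w.h.p.) if it fails with probability $o(1)$.

### 2.1 Polarized Community Discovery

The objective of [2] is

$$f(x)=\sum_{m}\sum_{i,j\in S_m}A_{ij}-\alpha\sum_{m\ne m'}\sum_{i\in S_m,\,j\in S_{m'}}A_{ij}-\beta\sum_m|S_m|^2 .$$

The default there is $\alpha=1/(k-1)$. We allow $\beta>0$ to depend on $n$. As in [2], it does not change during a run.

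### 2.2 Planted Communities

In the m-SSBM [4, 12, 2], the ground truth $x^*$ is a uniformly random clustering with $k$ clusters of size $\ell$. We call the vertices of $P=S(x^*)$ *planted* and write $\rho=k\ell/n$. Given $x^*$, the entries above the diagonal are independent, with the following laws.

- Inside a community, an entry is $+1$ with probability $1-\eta$, and $-1$ or $0$ with probability $\eta/2$ each.
- Between two communities, the signs are reversed.
- Every other entry is a *background entry*. It is $+1$ or $-1$ with probability $\eta$ each, and $0$ otherwise.

Thus planted entries have mean $\pm\mu$, where $\mu=1-3\eta/2$. We measure recovery by the F1-score of the non-neutral set,

$$F(x)=\frac{2|S\cap P|}{|S|+|P|}.$$

This measure is lenient, since it ignores how $S$ is divided. The largest cluster of $x$ has F1-score at most $kF(x)$ against every community.

For comparison, $\mathbb E[A\mid x^*]$ has eigenvalue $\mu(2\ell-1)$ with multiplicity $k-1$ and no other positive eigenvalue. The noise has operator norm $O(\sqrt n)$ w.h.p. By the Davis–Kahan theorem, thresholding the row norms of the projector onto the top $k-1$ eigenvectors of $A$ gives $F=1-O(n/\ell^2)$. This is the usual $\sqrt n$ spectral threshold [1].

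## 3 The Algorithm and Its Recovery Threshold

### 3.1 Local Search

For a vertex $v$ and a label $m\in[k]$, define

$$h_{v,m}=\sum_{j\in S_m}A_{vj}-\alpha\sum_{j\in S\setminus S_m}A_{vj},\qquad \theta_{v,m}=\beta\big(|S_m\setminus\{v\}|+\tfrac12\big).$$

The *score* of label $m$ is $h_{v,m}-\theta_{v,m}$, and the score of label $0$ is zero. The scores are half the gradient entries in Theorem 4 of [2].

> **Algorithm 1: LSPCD with penalty $\beta$ and initial density $q$**
>
> 1. Form $x_0$ by independently giving each vertex a uniform label in $[k]$ with probability $q$, and label $0$ otherwise.
> 2. For $t=0,1,\dots$, visit a uniformly random vertex $i_t$ and give it a label of maximum score. Call the result $x_{t+1}$.

A vertex keeps its label if that label has maximum score. Other ties go to the smallest label. Hence every move strictly increases $f$. The uniformly random start corresponds to $q=k/(k+1)$.

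### 3.2 Lower Bounds

**Theorem 1.** *Let $\sqrt n\le\ell\le n^{1-\varepsilon}$ and $q=q(n)\in[0,1]$. W.o.p., simultaneously for all $\beta>0$, we have $F(x_t)\le n^{-c}$*

*(a) for all $t\ge0$, if $\beta\le n^{-\varepsilon}/\sqrt\ell$;*

*(b) for all $t\le n^{2-\varepsilon}\min(\beta,1)/\ell$, if $\beta\ge n^{\varepsilon}\ell/n$;*

*(c) for all $t\ge0$, if $\beta\ge n^{-\varepsilon/20}$.*

The proofs are in Appendix A. In case (a), the penalty is too weak to keep neutral vertices out. In case (b), it is so strong that the algorithm first evicts every vertex it visits, until only $O(L/\beta^2)$ remain.

The main difficulty is to control the run after this eviction. The trajectory may then contain many planted vertices and depend heavily on the edges between them, so we do not try to track it. We show that while there are at most about $(\log n)/\beta$ planted members, a planted outsider is not much more likely to enter than a neutral one. The total rate of entries is limited, because the monotonicity of $f$ keeps $S$ small, so nearly every entry must be matched by an exit. A sequential leave-one-out argument then shows that too few planted vertices enter.

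Below $n^{2/3}$, cases (a) and (b) cover every $\beta$.

**Corollary 1.** *Let $\sqrt n\le\ell\le n^{2/3-\varepsilon}$ and $q=q(n)\in[0,1]$. W.o.p., $F(x_t)\le n^{-c}$ for all $\beta>0$ and all $t\le n^{1+\varepsilon}$. The same bound holds for the output if the run is divided into blocks of $n$ iterations and stopped once a block raises the objective from a value $f$ by less than $n^{-\varepsilon/2}(1+|f|)$.*

Since the failure probability is $e^{-cL}$, both statements hold simultaneously for $n^{c'\log n}$ restarts on the same network, for some $c'>0$.

In case (c), the algorithm also misses the optimal value by a wide margin. Take $\alpha=1/(k-1)$ and a constant $\beta<2\mu$, which includes $\beta=0.4$. The proof shows that the final clustering has $O(\log^2 n)$ non-neutral vertices, and hence value $O(\log^4 n)$. W.h.p., the ground truth has value $(2\mu-\beta+o(1))k\ell^2$.

### 3.3 A Matching Upper Bound

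**Theorem 2.** *Let $k=2$, $\alpha=1$ and $\ell\le n^{1-\varepsilon}$. Suppose that*

$$\frac{n^{\varepsilon}}{\sqrt\ell}\le\beta\le n^{-\varepsilon}\,\frac{\ell}{n},$$

*and take $q=n^{1+\varepsilon}/\ell^2$. W.h.p., for all $t\ge5n\log n$, the clustering $x_t$ equals $x^*$ up to exchanging the two cluster labels.*

The interval for $\beta$ is nonempty exactly when $\ell\ge n^{2/3+4\varepsilon/3}$. The start uses no information about the edges and is covered by Corollary 1. Thus the exponent $2/3$ in that corollary cannot be increased.

## 4 Conclusion

On the m-SSBM with constant noise, LSPCD needs communities of size $n^{2/3-o(1)}$ to succeed in nearly linearly many iterations, throughout the range $\ell\ge\sqrt n$. For two communities, size $n^{2/3+\varepsilon}$ suffices when $\beta$ and the initial density are tuned. So tuning these two parameters cannot bring such runs to the spectral threshold. These statements are asymptotic and make no claim about the particular instances tested in [2].

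Two questions remain open. We have not shown that the time limit in Theorem 1(b) can be removed for all polynomially small $\beta$. We have also not proved Theorem 2 for the uniformly random start or for $k>2$.

## Appendix A: Proofs

We omit integer rounding where it is immaterial.

### A.1 Preliminaries

We use two elementary facts.

**(P1)** If a set $U$ is independent of $x^*$, then $\Pr(|U\cap P|\ge j\mid U)\le(e\rho|U|/j)^j$ for every integer $j\ge1$. In particular, $|U\cap P|\le6\rho|U|+L$ w.o.p.

**(P2)** W.o.p., every window of $nL$ consecutive iterations among the first $n^8$ visits every vertex. Each such window then contains a move, unless the algorithm is already at a local optimum. On clusterings with $|S|\le s$, the value of $f$ is determined by three integers of absolute value at most $s^2$, so it takes $O(s^6)$ values. Hence a run that stays among these clusterings reaches a local optimum within $O(s^6nL)$ iterations. In particular, the run is constant from time $n^8$ on.

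**Lemma 1.** *Let $(Z_t)$ be an adapted process whose increments $\Delta Z_t$ satisfy $|\Delta Z_t|\le2$. Let $a>0$ be a constant and $r\in(0,1]$. Call step $t$ good if, conditionally on the past, $\Pr(\Delta Z_t\ne0)\le r$ and $\mathbb E\,\Delta Z_t\ge ar$. W.o.p., whenever $u<t\le n^8$ and the steps $u,\dots,t-1$ are all good,*

$$Z_t-Z_u\ge ar(t-u)/2-L.$$

*Proof.* Fix $u$ and $t$, and sum the centered increments of the good steps between them. This martingale has increments of absolute value at most $4$ and total conditional variance at most $V=4r(t-u)$. Freedman's inequality [7] bounds the probability of a downward deviation $d=ar(t-u)/2+L$ by $\exp(-d^2/(2V+8d/3))\le e^{-cL}$. Take a union bound over $u$ and $t$. ∎

A *background sum* with $N$ terms is a sum $\sum_{j=1}^Nw_j\xi_j$, where the $\xi_j$ are independent background entries and $|w_j|\in\{1,\alpha\}$.

**Lemma 2.** *There are constants $c_0,C_0>0$ such that every background sum $Z$ with $N\ge1$ terms satisfies*

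$$\Pr(Z>u)\le e^{-c_0u^2/N}\quad(u\ge0),\qquad \Pr(Z>u)\ge c_0e^{-C_0u^2/N}\quad(0\le u\le c_0N).$$

*Proof.* The first bound is Hoeffding's inequality. By symmetry and the Paley–Zygmund inequality, there is a constant $a>0$ such that a background sum with $N'$ terms exceeds $a\sqrt{N'}$ with probability at least $a$. For $u\le aN/2$, split the terms into $g=\max(1,\lceil2u^2/(a^2N)\rceil)\le N$ blocks, each with at least $N/(2g)$ terms. With probability at least $a^g$, every block exceeds $a\sqrt{N/(2g)}$, and then $Z>u$. ∎

A vertex outside $S$ is *willing* at $x$ if one of its scores is positive, so that it would enter $S$ if visited. For a fixed clustering $x$, let $X_m$ be the background sum with weight $1$ on $S_m$ and weight $-\alpha$ on $S\setminus S_m$. Put

$$\theta_m=\beta(|S_m|+\tfrac12),\qquad p(x)=\max_m\Pr(X_m>\theta_m),\qquad \pi(x)=p(x)+1/n.$$

If $S\ne\emptyset$, then $\theta_m\le2\beta|S|$. If moreover $2\beta\le c_0$, Lemma 2 gives

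$$p(x)\ge c_0e^{-4C_0\beta^2|S|}.\tag{1}$$

**Lemma 3.** *Let $L\le s\le n/4$ and $\ell=o(n)$. W.o.p., at every clustering $x$ with $|S|\le s$, at least $np(x)/4-12s\log n$ vertices are willing.*

*Proof.* We may assume that $np(x)\ge48s\log n$. At least $n/2$ vertices lie outside $S\cup P$. They are willing independently, each with probability at least $p(x)$. By the Chernoff bound, fewer than $np(x)/4$ are willing with probability at most $e^{-np(x)/16}\le n^{-3s}$. There are at most $(kn+1)^s\le n^{2s}$ clusterings to consider. ∎

The next lemma bounds the advantage of a planted vertex. From now on, $b=\min(\beta,1)$ and $K=n^{\varepsilon/4}$.

**Lemma 4.** *There is a constant $\gamma\in(0,1]$ such that the following holds for every $\beta>0$, with $R=\lceil\gamma\log n/b\rceil$. Fix $x^*$, a clustering $x$ with $|S\cap P|\le2R$, and a vertex $v\in P\setminus S$. The probability, over row $v$ of $A$, that $v$ is willing at $x$ is at most $K\pi(x)$.*

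*Proof.* Let $N=|S|$. If $N=0$, no vertex is willing, so assume $N\ge1$. We choose small constants $\delta,\beta_0,\gamma$ in this order, with $1/\delta$ an integer. By a union bound over $m$, it suffices to prove

$$\Pr(h_{v,m}>\theta_m)\le Cn^{\varepsilon/5}\pi(x).\tag{2}$$

*Case 1: $\beta>\beta_0$.* With probability at least $\eta^{2R}$, all terms of $X_m$ indexed by $S\cap P$ take their largest values. The other terms have the same law in $X_m$ and in $h_{v,m}$. So the left side of (2) is at most $\eta^{-2R}p(x)$. Since $R\le2\gamma\log n/\beta_0$, a small $\gamma$ gives (2).

*Case 2: $\beta\le\beta_0$ and $\beta^2N\le\delta\log n$.* By (1), $p(x)\ge c_0n^{-4C_0\delta}$. For small $\delta$, the right side of (2) is at least one.

*Case 3: $\beta\le\beta_0$ and $\beta^2N>\delta\log n$.* Couple the terms outside $P$ so that $h_{v,m}\le X_m+r$, where $r=4(1+\alpha)R$. For small $\gamma$,

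$$r\le8(1+\alpha)\gamma\sqrt{N\log n/\delta}\le\delta\sqrt{N\log n}.$$

It remains to bound $\Pr(X_m>u)$ for $u=\theta_m-r$. If $u\ge\sqrt{N\log n/c_0}$, Lemma 2 bounds this probability by $1/n$. Otherwise,

$$\delta u+r\le u_0:=C_1\delta\sqrt{N\log n},\qquad C_1=1+c_0^{-1/2}.$$

Split $X_m$ into $1/\delta$ block sums $Z_i$, each with at least $\delta N/2$ terms. We have $\sqrt{\log n/N}\le\beta_0/\sqrt\delta$, so a small $\beta_0$ ensures $u_0\le c_0\delta N/2$. Lemma 2 then gives

$$\Pr(Z_i>u_0)\ge c_0n^{-2C_0C_1^2\delta}.$$

The average of $X_m-Z_i$ over $i$ is $(1-\delta)X_m$. Thus $X_m>u$ implies that $X_m-Z_i>(1-\delta)u$ for some $i$. For fixed $i$, this last event is independent of $Z_i>u_0$, and together they imply $X_m>\theta_m$. Therefore

$$\Pr(X_m>u)\le\sum_i\frac{\Pr(X_m>\theta_m)}{\Pr(Z_i>u_0)}\le\frac{n^{2C_0C_1^2\delta}}{c_0\delta}\,p(x).$$

For small $\delta$, this gives (2). ∎

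### A.2 Proof of Theorem 1

We first treat a single $\beta$. All constants are uniform in $\beta$ and $q$.

**Part (a).** Put

$$a=c_0e^{-4C_0}/5,\qquad s_*=\ell n^{\varepsilon/2},\qquad H=4s_*/a,\qquad s=s_*+H.$$

Then $\beta^2s\le1$ and $s\log n=o(n)$. Condition on a network satisfying Lemma 3. If $1\le|S(x_t)|\le s$, then by (1) an entry has probability at least $5a/4-o(1)$. An exit has probability at most $s/n=o(1)$. So this step is good in Lemma 1, for $Z_t=|S(x_t)|$ and $r=1$.

Suppose that $1\le|S(x_t)|\le s_*$ for some $H\le t\le n^8$. The empty clustering is absorbing, and $|S|$ changes by at most one per step. Hence the preceding $H$ steps are all good. Lemma 1 gives $|S(x_t)|\ge2s_*-L>s_*$, a contradiction.

By (P2), w.o.p. every $S(x_t)$ with $t\ge H$ is therefore empty or larger than $s_*$. Any such clustering has $F\le2kn^{-\varepsilon/2}$.

It remains to consider times $t<H$ with $|S(x_t)|\le s_*$. If there is such a time, the set $U=S(x_0)\cup\{i_0,\dots,i_{H-1}\}$ has size at most $s_*+2H$ and contains $S(x_t)$. This set is independent of $x^*$. By (P1),

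$$F(x_t)\le C(s_*/n+L/\ell)\le n^{-c}.$$

**Part (b).** Here $b\ge n^{\varepsilon}\ell/n\ge n^{\varepsilon-1/2}$. Put $\tau=n^{1-\varepsilon}b/\ell\ge1$ and $T=\tau n$, so that

$$\rho\le\rho\tau=kn^{-\varepsilon}b.\tag{3}$$

Let $R$ be as in Lemma 4. Let $s_1=C_2L/b^2=o(n)$, where $C_2\ge1$ is a large constant.

*Step 1: the initial eviction.* Define $y_0=x_0$, and obtain $y_{t+1}$ from $y_t$ by making $i_t$ neutral. Let $t_0$ be the first time at which $|S(y_t)|\le s_1$. This process is independent of $(x^*,A)$, and $t_0\le nL$ w.o.p. We claim that $x_t=y_t$ for all $t\le t_0$, w.o.p.

Fix $t<t_0$ and write $S=S(y_t)$. Given the sequence of supports, the labels on $S$ are independent and uniform. So w.o.p. every cluster has at least $|S|/(2k)+1$ vertices, and hence $\theta_{i_t,m}>b|S|/(2k)$ for all $m$.

By (P1), (3) and the choice of $C_2$, the terms of $h_{i_t,m}$ indexed by $P$ contribute at most

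$$(1+\alpha)(6\rho|S|+L)\le b|S|/(4k).$$

The other terms form a background sum. By Lemma 2, it exceeds $b|S|/(4k)$ with probability at most $e^{-cb^2|S|}\le e^{-cL}$. Thus every non-neutral label of $i_t$ has negative score at $y_t$. A union bound over $t$ and induction prove the claim.

By (P1), w.o.p. $F(y_t)\le12\rho+2L/(k\ell)\le n^{-c}$ for all $t\le t_0$. Also, by (P1) and (3),

$$\Pr\big(|S(y_{t_0})\cap P|\ge R\big)\le(e\rho s_1/R)^R\le n^{-\varepsilon R/2}\le e^{-cL}.$$

For the rest of the proof, we redefine $x_t$ to equal $y_t$ up to time $t_0$ *regardless of the network*, and to follow Algorithm 1 afterwards. This process agrees with the true one w.o.p. We condition on $x^*$, $x_0$ and the visits before $t_0$, assuming that $|S(y_{t_0})\cap P|\le R$. The law of $A$ given $x^*$ and the law of the later visits are unaffected.

Let $Q=P\setminus S(y_{t_0})$. Let $\sigma\le\infty$ be the first time by which $R$ distinct vertices of $Q$ have entered $S$ after $t_0$. Then

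$$|S(x_t)\cap P|\le2R\qquad(t_0\le t\le\sigma).\tag{4}$$

Since $b\ell\ge n^{\varepsilon}$, this gives $F(x_t)\le4R/(k\ell)\le n^{-c}$ at these times. It suffices to show that $\sigma>t_0+T$ w.o.p.

*Step 2: the clusters stay small.* The pairs not contained in $P$ contribute to $f(x)$ twice a background sum with at most $|S|^2$ terms. Apply Lemma 2 and a union bound over the at most $(kn)^N$ clusterings with $|S|=N$, for each $N$. W.o.p., all clusterings satisfy

$$\Big|f(x)+\beta\sum_m|S_m|^2\Big|\le C|S|^{3/2}\sqrt L+(1+\alpha)|S\cap P|^2.\tag{5}$$

Let $t_0\le t\le\sigma$ and $N=|S(x_t)|$. We have $f(x_t)\ge f(x_{t_0})$, $\sqrt L\le b\sqrt{s_1}$ and $R^2\le4s_1\le4bs_1^2$. So (4) and (5) imply

$$\beta N^2/k\le\beta s_1^2+Cb\big(N^{3/2}\sqrt{s_1}+s_1^2\big).$$

As $b\le\beta$, it follows that $N\le s:=C_3s_1$ for a constant $C_3\ge1$.

*Step 3: the total entry rate is small.* In this step only, condition also on a network satisfying (5) and Lemma 3 with this $s$. Consider the times $t_0\le t<\sigma'$, where $\sigma'=\min(\sigma,t_0+T)$.

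At each of these times, an exit has conditional probability at most $s/n$. So w.o.p. there are at most $2\tau s$ exits. Since $|S|\le s$ throughout, there are then at most $3\tau s$ entries.

Let $\nu_t$ be the conditional probability of an entry at time $t$, and let $I_t$ be its indicator. The process $\exp\sum_{t_0\le u<t}(\nu_u/2-I_u)$ is a supermartingale. By Markov's inequality, w.o.p.

$$\sum_{t_0\le t<\sigma'}\nu_t\le6\tau s+2L.$$

Lemma 3 gives $\pi(x_t)\le4\nu_t+Cs\log n/n$. Hence, w.o.p.,

$$\sum_{t_0\le t<\sigma'}\pi(x_t)\le\Gamma:=C\tau s\log n.\tag{6}$$

*Step 4: this rate does not suffice for $R$ planted entries.* We now show that

$$\Pr\Big(\sigma<\infty\ \text{ and }\sum_{t_0\le t<\sigma}\pi(x_t)\le\Gamma\Big)\le\Big(\frac{e\rho K\Gamma}{R}\Big)^R.\tag{7}$$

Fix distinct vertices $v_1,\dots,v_R\in Q$. Define a *censored run*, starting from $y_{t_0}$ and using the same network and visits. It has $R$ stages. In stage $j$, it follows Algorithm 1 but ignores all visits to $Q\setminus\{v_1,\dots,v_j\}$. Stage $j$ ends when $v_j$ enters $S$.

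Let $\Lambda_j$ be the sum of $\pi$ over the clusterings at which the iterations of stage $j$ begin. Put $\Lambda_j=\infty$ if that stage is never completed. Suppose that $v_1,\dots,v_R$ are the first $R$ distinct vertices of $Q$ to enter in the uncensored run, in this order. Then the two runs agree up to time $\sigma$, and the sum in (7) equals $\sum_j\Lambda_j$.

Before stage $j$, the vertex $v_j$ is neutral and its visits are ignored. The censored run has therefore read no entry of row or column $v_j$. Condition on all other entries of $A$ and on the visits before stage $j$. This determines $\Lambda_1,\dots,\Lambda_{j-1}$ and leaves the law of row $v_j$ unchanged.

Let $z_0,z_1,\dots$ be the continuation from the start of stage $j$ in which visits to $v_j$ are still ignored. It is independent of row $v_j$, and it agrees with the censored run until $v_j$ enters. Each $z_t$ has at most $2R$ planted members.

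For stage $j$ to end with the iteration that begins at $z_t$, this iteration must visit $v_j$, and $v_j$ must be willing at $z_t$. Given $z_0,\dots,z_t$, Lemma 4 bounds the probability of this by $K\pi(z_t)/n$. So for every $\lambda>0$, under the above conditioning,

$$\mathbb E\,e^{-\lambda\Lambda_j}\le\frac Kn\,\mathbb E\sum_{t\ge0}\pi(z_t)\exp\Big(-\lambda\sum_{u\le t}\pi(z_u)\Big)\le\frac Kn\int_0^\infty e^{-\lambda y}\,dy=\frac K{\lambda n}.$$

The second inequality compares a right-endpoint Riemann sum of a decreasing function with its integral. Applying this bound for $j=R,R-1,\dots,1$ and then Markov's inequality gives

$$\Pr\Big(\sum_j\Lambda_j\le\Gamma\Big)\le e^{\lambda\Gamma}\Big(\frac K{\lambda n}\Big)^R.$$

Take $\lambda=R/\Gamma$ and sum over the at most $(\rho n)^R$ tuples. This proves (7).

Finally, (3) gives

$$\rho K\Gamma/R\le C\rho\tau Ksb\le Cn^{-3\varepsilon/4}L.$$

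So the right side of (7) is at most $n^{-\varepsilon R/2}\le e^{-cL}$. Together with (6), this shows that $\sigma>t_0+T$ w.o.p.

**Part (c).** Apply the proof of (b) with $\varepsilon/4$ in place of $\varepsilon$. Its hypothesis holds, and $\tau=n^{1-\varepsilon/4}b/\ell\ge n^{0.7\varepsilon}$. By Step 2, $|S(x_t)|\le s=O(L/b^2)$ throughout $[t_0,t_0+\tau n]$. Moreover,

$$s^6L=O(L^7n^{0.6\varepsilon})=o(\tau).$$

By (P2), the run reaches a local optimum within this interval. The bound on $F$ therefore holds at all times.

**All $\beta$ simultaneously.** Every difference of two scores has the form $a_1+\alpha a_2-\beta a_3/2$, with integers $|a_i|=O(n)$. There are thus $O(n^3)$ critical values of $\beta$, and they do not depend on the network. They divide $(0,\infty)$ into $O(n^3)$ points and open intervals. For given $A$, $x_0$ and visits, the trajectory is the same for all $\beta$ in one of these cells. A union bound over the cells, and in case (b) also over $t\le n^2$, completes the proof. ∎

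### A.3 Proof of Corollary 1

Apply Theorem 1 with $\varepsilon/4$. If case (a) does not apply, then $b>n^{-\varepsilon/4}/\sqrt\ell$, and so

$$n^{2-\varepsilon/4}b/\ell\ge n^{2-\varepsilon/2}\ell^{-3/2}\ge n^{1+\varepsilon}.$$

This verifies the hypothesis of case (b) and gives the claimed range of times.

For the stopping rule, case (c) covers $\beta\ge1$. If $\beta<1$, then $|f|=O(n^2)$. Every block that does not stop the run raises $\operatorname{sign}(f)\log(1+|f|)$ by at least $n^{-\varepsilon/2}/2$. Hence the run stops after $O(n^{\varepsilon/2}\log n)\le n^{\varepsilon}$ blocks. ∎

### A.4 Proof of Theorem 2

Write the two cluster labels as $\pm1$, so that $x,x^*\in\{0,\pm1\}^n$. Put $M=\langle x,x^*\rangle$ and $W=A-\mathbb E[A\mid x^*]$. The scores of the two cluster labels at $v$ are $\pm(Ax)_v-\theta_{v,\pm}$, where

$$(Ax)_v=\mu x^*_v(M-x^*_vx_v)+(Wx)_v.\tag{8}$$

The *response* of $v$ is the label it would receive if visited. Let $s_0=qn$. The hypotheses imply $\ell^3\ge n^{2+4\varepsilon}$ and

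$$\rho\sqrt{s_0}=2n^{\varepsilon/2},\qquad \beta\le n^{-\varepsilon}\rho,\qquad \beta^2\ell\ge n^{2\varepsilon},\qquad s_0\le n^{-3\varepsilon}\ell.\tag{9}$$

**Lemma 5.** *W.h.p., $\|Wx^*\|_\infty\le C\sqrt{\ell\log n}$ and the following holds. For every $z\in\{0,\pm1,\pm2\}^n$ with $d\ge1$ nonzero entries and every $D>0$ with $D^2\ge Cd\log n$, at most $Cd^2\log n/D^2$ vertices satisfy $|(Wz)_v|\ge D$.*

*Proof.* The first claim follows from Hoeffding's inequality. The same inequality and a union bound show that w.h.p.

$$|y^{\top}Wz|\le C'\sqrt{jd(j+d)\log n}$$

for all such $z$ and all $y\in\{0,\pm1\}^n$ with $j$ nonzero entries. Let $y$ be the sign of $Wz$ on the $j$ vertices in question, and zero elsewhere. Then $jD^2\le C'^2d(j+d)\log n$. Taking $C\ge2C'^2$ and rearranging gives the claim. ∎

**Phase 1: a random bias is amplified.** Let $T_1=n^{-\varepsilon/4}s_0$. W.h.p., $|S(x_0)|=(1+o(1))s_0$, so $s_0/2\le|S(x_t)|\le2s_0$ for all $t\le T_1$.

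The initial overlap $M_0$ is a sum of independent bounded symmetric variables with total variance $\rho s_0\to\infty$. By the Berry–Esseen theorem, w.h.p.

$$|M_0|\ge m_0:=\sqrt{\rho s_0}/\log n.$$

Replacing $x^*$ by $-x^*$ if necessary, we assume $M_0\ge m_0$.

Call a planted vertex *fresh* if it was neutral in $x_0$ and has not yet been visited. W.h.p., at most $2\rho s_0$ planted vertices are not fresh at time $T_1$. In this phase, we condition only on $x^*$, $x_0$, the past visits and the entries of $A$ read so far. The row of a fresh vertex has not been read.

For a fresh vertex $v$, the conditional law of $Y=x^*_v(Ax_t)_v$ does not depend on $v$. It is the law of a sum of $|S|$ independent bounded variables, with mean $\mu M_t$ and variance $\Theta(s_0)$. Summing over the two communities, and allowing an error of at most $3$ for each planted vertex that is not fresh, we obtain

$$\mathbb E\,\Delta M_t\ge\frac{\rho}{2}\sum_{m=\pm}\big[\Pr(Y>\theta_m)-\Pr(Y<-\theta_m)\big]-\frac{6\rho s_0}{n}.$$

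By (9), $\theta_\pm=O(\beta s_0)=o(\sqrt{s_0})$. For $M_t>0$, the Berry–Esseen theorem therefore bounds each bracket below by

$$c\min(M_t/\sqrt{s_0},1)-C/\sqrt{s_0}.$$

Both $1/\sqrt{s_0}$ and $s_0/n$ are $o(m_0/\sqrt{s_0})$, and $m_0\le\sqrt{s_0}$. Hence

$$\mathbb E\,\Delta M_t\ge c\rho\min(M_t/\sqrt{s_0},1)\qquad\text{whenever }M_t\ge m_0/2.\tag{10}$$

Up to time $T_1$, the martingale part of $M_t$ has variance at most $4\rho T_1=o(m_0^2)$. By Doob's inequality, w.h.p. its absolute value never exceeds $m_0/2$.

Let $U_t$ be $m_0/2$ plus the sum of the conditional drifts before time $t$. Then $M_t\ge U_t$. Induction with (10) gives

$$U_{t+1}\ge U_t+c\rho\min(U_t/\sqrt{s_0},1).$$

So $U_t$ reaches $\sqrt{s_0}$ within $O(\sqrt{s_0}\log n/\rho)=o(T_1)$ steps, and then grows by at least $c\rho$ per step. We conclude that w.h.p.

$$M_{T_1}\ge m_1:=c\rho T_1=\Theta(n^{3\varepsilon/4}/\rho).$$

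**Phase 2: the planted vertices join.** From now on, we condition on a network satisfying Lemma 5. The failure probabilities of the different phases are combined by a union bound.

Put $\kappa=m_1/(4s_0)=\Theta(n^{-\varepsilon/4}\rho)$. Call a clustering *aligned* if $M\ge\max(m_1/2,\kappa|S|)$. At an aligned clustering, (9) gives

$$\theta_{v,\pm}\le2\beta|S|=o(M),\qquad M^2/|S|\ge\kappa m_1/2=\Omega(n^{\varepsilon/2}).$$

Apply Lemma 5 with $z=x$ and $D=\mu M/2$. By (8), all but $O(\log n/\kappa^2)=o(\ell)$ planted vertices respond with their true label. Therefore

$$\mathbb E\,\Delta M\ge(2\ell-o(\ell)-M)/n.$$

So a step from an aligned clustering with $M\le1.8\ell$ is good in Lemma 1, for $Z=M$, $r=\rho$ and $a=1/20$.

Let $T_2$ be the first time $t\ge T_1$ at which $M_t>1.8\ell$. We show by induction that $x_t$ is aligned for $T_1\le t\le\min(T_2,n^8)$. If the steps from $T_1$ to $t-1$ are good, then

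$$M_t\ge m_1/2+\rho(t-T_1)/40,\qquad |S(x_t)|\le2s_0+(t-T_1).$$

Since $\kappa\le\rho/40$, these inequalities show that $x_t$ is aligned. The first also gives $T_2\le T_1+37n$.

Every clustering with $M\ge1.5\ell$ is aligned, because $\kappa n$ and $m_1$ are $o(\ell)$. So all steps with $1.5\ell\le M\le1.8\ell$ are good. By Lemma 1, $M$ cannot cross this interval downwards. Thus $M_t\ge1.5\ell$ for $T_2\le t\le n^8$.

**Phase 3: all remaining errors disappear.** We first show that w.h.p. both clusters have size at most $4\ell$ at all times up to $n^8$. They start with size $o(\ell)$. Suppose that both have size at most $4\ell$ and that $|S_+|\ge3\ell$. A vertex outside $P$ can respond with $+1$ only if $(Wx)_v\ge2\beta\ell$. By Lemma 5 and (9), there are $O(\log n/\beta^2)=o(\ell)$ such vertices.

So at most $2.5\ell$ vertices respond with $+1$. The size $|S_+|$ then has drift at most $-\rho/4$ and changes with probability at most $4\rho$. The same holds for $S_-$. Lemma 1, applied to $-|S_\pm|$, shows that neither cluster can be the first to climb from $3\ell$ to above $4\ell$.

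It follows that w.h.p., for $T_2\le t\le n^8$, the run stays in the set

$$\mathcal B=\{x:\ M\ge1.5\ell,\ |S_+|\le4\ell,\ |S_-|\le4\ell\}.$$

For $x\in\mathcal B$, both clusters have at least $\ell/2$ vertices. Hence $0.4\beta\ell\le\theta_{v,\pm}\le5\beta\ell=o(\ell)$. By Lemma 5 and (9), $\|Wx^*\|_\infty=o(\beta\ell)$. So (8) shows that every vertex with $|(W(x-x^*))_v|<\beta\ell/4$ responds with its true label, whether or not it is planted. In particular, $x^*$ is a fixed point.

Let $d\le10\ell$ be the Hamming distance between $x$ and $x^*$. By Lemma 5 and (9), the number of wrong responses is

$$O\Big(\frac{d^2\log n}{\beta^2\ell^2}\Big)\le\frac d2.$$

The drift of $d$ is the number of wrong responses minus $d$, divided by $n$. Consequently, whenever $x_t\in\mathcal B$,

$$\mathbb E[d_{t+1}\mid x_t]\le\Big(1-\frac1{2n}\Big)d_t.$$

The probability that the run stays in $\mathcal B$ for $4n\log n$ iterations after $T_2$ without reaching $x^*$ is thus at most $n\cdot n^{-2}$. Since $T_2=O(n)$, w.h.p. $x_t=x^*$ for all $t\ge5n\log n$. ∎
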